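\documentclass[preprint,aps,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}
\def\eps{\varepsilon}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\claim}[2]{\par\medskip\noindent{\bf #1.} {\em #2}\par\medskip}

\begin{document}

\title{Magnetofingerprints of chaotic quantum dots:\\
A three-flux obstruction to quaternion determinant models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Brownian motion ensemble of Frahm and Pichard gives the correlations
of the transmission eigenvalues of a chaotic dot as quaternion determinants
(Pfaffians), but misses the squared Lorentzian autocorrelation of the
magnetoconductance. We prove that, in the unitary regime, this defect is
shared by every isotropic ensemble whose correlations at three fluxes are
Pfaffian, whether it is Markovian or not. For $N$ channels per lead, the
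mean square of the second difference of the conductance is at least
$\eta_N>0$ times that of the first differences. This excludes every
autocorrelation with a finite curvature at the origin. For the Pandey-Mehta
Hamiltonian of fixed dimension ${\cal N}\ge 2N+2$, at nonzero flux, the
total variation distance between the three-flux law and the set of all
Pfaffian ensembles tends to one as the flux spacing tends to zero. The
number three is optimal: we construct a smooth isotropic ensemble which is
determinantal at any two fluxes and has exactly the squared Lorentzian
autocorrelation. A variant for the orthogonal to unitary crossover keeps
the Frahm-Pichard law at each flux and gives the known conductance
covariance as $N\to\infty$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:1}

The conductance $g$ of a phase coherent chaotic dot is an irregular but
smooth function of the magnetic flux $\Phi$. For two ideal leads with
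$N\gg1$ channels each, and in suitable units of flux, semiclassical and
supersymmetric calculations \cite{jalabert,pluhar,efetov,frahm} lead to
\begin{align}
\langle g(\Phi)\rangle&\simeq\frac N2-\frac{N}{2(2N+1)}\,
\frac1{1+4\Phi^2},\label{wl}\\
\langle\delta g(\Phi)\,\delta g(\Phi')\rangle&\simeq
\frac1{16}\left\{\frac1{[1+(\Phi-\Phi')^2]^2}
+\frac1{[1+(\Phi+\Phi')^2]^2}\right\}.\label{cov}
\end{align}
At large flux (the unitary regime) only the first squared Lorentzian remains.

Frahm and Pichard \cite{fp} and Rau \cite{rau} modeled the flux dependence
by a Brownian motion of the scattering matrix $S$, started from the circular
orthogonal ensemble (COE). Ref.~\cite{fp} solves this model for every $N$:
all correlation functions of the transmission eigenvalues are quaternion
determinants. A logarithmic relation between the Brownian time and the flux
reproduces Eq.~(\ref{wl}), but no relation reproduces Eq.~(\ref{cov})
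\cite{fp,frahm}. Frahm and Pichard suggested that their solvable model might
be improved by giving the motion a memory. The solution has since been
extended to unequal leads \cite{kumar}, with the same dynamics. The stub
model \cite{stub} obtains the Lorentzians from a random $S$-matrix by an
expansion in $1/N$, without providing quaternion determinants.

We ask whether any dynamics can have both the quaternion determinants and
the right autocorrelation. The theorem of Eynard and Mehta \cite{em} and its
Pfaffian analog \cite{fnh,br} give sufficient conditions for such formulas
at several times. In the other direction, the algebraic sets of
determinantal and Pfaffian processes were studied in Ref.~\cite{br}, and
algebraic obstructions to a Pfaffian kernel for particular ensembles were
found in Ref.~\cite{padic}. For the magnetoconductance, the negative results
that we know of concern only changes of the Brownian time. The bounds below
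apply to all Pfaffian kernels, with no condition of continuity or
hermiticity, and they also restrict approximate agreement.

Section \ref{sec:2} contains the main tool, an inequality valid for every
Pfaffian ensemble with a bounded number of points. It says that the
three-point function cannot concentrate near a surface unless it already
concentrates on a small set of pairs. A smooth eigenvalue trajectory does
exactly what is forbidden. Its positions $a,b,c$ at three neighboring fluxes
satisfy $a-2b+c\simeq0$, while each pair of them is spread out by the random
velocity.

Section \ref{sec:3} draws two consequences. Theorem 1 shows that, for each
fixed $N$, the conductance of an isotropic ensemble which is Pfaffian at
three fluxes is rough in mean square. Theorem 2 shows that the Pandey-Mehta
model \cite{pm}, at fixed matrix size and nonzero flux, becomes singular with
respect to all Pfaffian ensembles when the three fluxes approach each other.
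In Section \ref{sec:4} we construct a Brownian motion with memory which
achieves at two fluxes what is impossible at three. Section \ref{sec:5}
discusses what remains open.

\section{Three-point functions of Pfaffian ensembles}
\label{sec:2}

\subsection{Definitions}

A {\em kernel} assigns to every two sites $p,q$ a complex $2\times2$ matrix
$K(p,q)=-K(q,p)^T$. For finite sets of sites, $K(Y,Y')$ is the
$2|Y|\times2|Y'|$ matrix made of these blocks, and $K_Y=K(Y,Y)$. All ranks
are ranks of complex matrices. The number $\Pf K_Y$ does not depend on the
order of the sites, and $\Pf K_\emptyset=1$.

A point process is {\em Pfaffian} if its correlation functions exist as
densities and satisfy
\begin{equation}
R_k(p_1,\ldots,p_k)=\Pf K_{p_1\ldots p_k}
\label{pfdef}
\end{equation}
almost everywhere, for every $k$. The quaternion determinants of Dyson
\cite{dyson} are of this form, and ordinary determinants are a special case.
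An ensemble of $S$-matrices is {\em Pfaffian at three fluxes} if the $3N$
transmission eigenvalues at these fluxes, placed on three copies of $[0,1]$,
form a Pfaffian process. We set $K=0$ outside $[0,1]$.

This class contains the Brownian motion ensemble (see Ref.~\cite{em} for the
stationary case and Ref.~\cite{br} for the crossover with even $N$). It also
contains ensembles with memory. For example, with one point on each of three
finite sets, a probability of the form
$u(a,b)\,v(b,c)\,[\phi_1(a)\phi_2(c)+\phi_3(a)\phi_4(c)]$ is a conditional
Pfaffian $L$-ensemble with one auxiliary site, hence Pfaffian
\cite[Prop.~1.7]{br}. It is in general not a Markov chain. An argument based
on the Markov property would therefore not suffice.

Below, $C$ denotes absolute constants, and $c_N$, $C_N$ denote positive
constants depending only on $N$. Their values may change from line to line.

\subsection{Kernels without particles}

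We call a kernel {\em null} if $\Pf K_Y=0$ for every nonempty $Y$. A
{\em cut} is a partition of the sites into two nonempty sets $P_1,P_2$ such
that $K(P_1,P_2)$ has rank at most one. The following fact is a linear analog
of Kotzig's theorem \cite{kotzig} that a unique perfect matching of a graph
contains a bridge.

\claim{Lemma 1}{Every null kernel on a finite set $P$ of at least two sites
has a cut.}

We use induction on $|P|$. The diagonal blocks vanish. For two sites the
claim follows from $0=\Pf K_{pq}=-\det K(p,q)$. Let $|P|\ge3$ and
$J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. By the
expansion
\begin{equation}
\Pf\Big(K_P+\bigoplus_{q}z_qJ\Big)
=\sum_{Y\subset P}\Pf K_Y\prod_{q\notin Y}z_q,
\label{expand}
\end{equation}
a kernel is null exactly when this polynomial equals $\prod_qz_q$. Fix a site
$p$ and take the Schur complement at $p$ with $z_p=1/t$. It follows that
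\[
K_t(q,q')=K(q,q')+t\,K(q,p)\,J\,K(p,q')
\]
is null on $P\setminus\{p\}$ for each $t\neq0$. By induction each $K_t$ has a
cut. One partition $(P_1,P_2)$ serves for infinitely many $t$, and hence for
all $t$, since the $2\times2$ minors are polynomials. The matrices
\[
M_0=K(P_1,P_2),\qquad M_1=K(P_1,p)\,J\,K(p,P_2)
\]
and their sum therefore have rank at most one.

Suppose that $M_1=0$. If $K(P_1,p)=0$, we obtain a cut of $P$ by adding $p$
to $P_2$. If $K(p,P_2)=0$, we add $p$ to $P_1$. If neither vanishes, we use
that $x^TJy=0$ only for parallel vectors $x,y\in\mathbb C^2$. All columns of
$K(p,P\setminus\{p\})$ are then parallel, and $\{p\}$ is one side of a cut.

Suppose that $M_1\ne0$. Two matrices of rank one whose sum has rank at most
one share their column space or their row space. After exchanging $P_1$ and
$P_2$ if necessary, the columns of $M_0$ thus lie in the column space of
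$M_1$, and so in that of $K(P_1,p)$. This also holds if $M_0=0$. By induction
$P_1\cup\{p\}$ has a cut $(Y,Y')$, which we label so that $p\in Y'$. The
columns of $K(Y,P_2)$ are combinations of those of $K(Y,p)$. Hence
$(Y,Y'\cup P_2)$ is a cut of $P$, which proves the lemma.

Restrictions of a null kernel are null, so we can cut repeatedly until only
single sites remain. This gives a binary tree of subsets, which we call
{\em clusters}. If $Z$ is a cluster and $p\notin Z$, the smallest cluster
containing both is cut between $p$ and $Z$. Therefore
\begin{equation}
\operatorname{rank}K(p,Z)\le1\qquad(p\notin Z).
\label{rankone}
\end{equation}

\subsection{Large values of the three-point function}

The next statement has the form of the triangle removal lemma \cite{rs}.
Its proof uses only the tree and linear algebra.

\claim{Lemma 2}{Let $K$ be a kernel on three disjoint sets $A_1,A_2,A_3$ of
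$\ell$ sites each, with $\Pf K_Y=0$ whenever $|Y|>n\ge1$. Assume that the
average of $|\Pf K_{abc}|$ over $A_1\times A_2\times A_3$ is at most one. If
$0<\eps\le1$ and $\ell\ge n/\eps$, there is a list of at most $C\eps\ell^2$
pairs such that every triple with $|\Pf K_{abc}|>8n^2/\eps^5$ contains a
listed pair.}

Choose a maximal set $Y_0$ with $\Pf K_{Y_0}\ne0$, so that $|Y_0|\le n$. On
the remaining sites write
\[
K=K^0+L,\qquad L=K(\cdot,Y_0)\,K_{Y_0}^{-1}\,K(Y_0,\cdot).
\]
The rank of $L$ is at most $2n$. The kernel $K^0$ is null, because
$\Pf K_{Y_0\cup Y}=\Pf K_{Y_0}\Pf K^0_Y$. We use its tree of clusters.
Appendix \ref{app:a} divides the sites of this tree into cells of at most
$4\eps\ell$ sites, and selects at most $24/\eps$ clusters, with the following
property: given three sites in distinct cells, some selected cluster contains
exactly two of them.

We first list the pairs which
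\begin{enumerate}
\item[(i)] meet $Y_0$ or lie in one cell,
\item[(ii)] give $|\Pf K_{abc}|$ an average larger than $1/\eps$ over the
third site, or
\item[(iii)] contain a site which gives $|\Pf K_{abc}|$ an average larger
than $1/\eps$ over the other two sites.
\end{enumerate}
By Markov's inequality there are at most $C\eps\ell^2$ of them.

Put $m=\lceil n/\eps^2\rceil$, so that $2m^2/\eps\le8n^2/\eps^5$, and fix a
selected cluster $Z$. Call a pair $(a,b)\in(A_1\cap Z)\times(A_2\cap Z)$
{\em bad} if it has a witness. A witness is a site $c\in A_3\setminus Z$ such
that $|\Pf K_{abc}|>2m^2/\eps$ and $(a,b,c)$ contains no pair of types
(i)--(iii). We fix one witness for each bad pair. Let $\beta\ell^2$ be the
number of bad pairs. We claim that
\begin{equation}
\beta\le18n/m\le18\eps^2 .
\label{beta}
\end{equation}

Draw $a_1,\ldots,a_m$ from $A_1$ and $b_1,\ldots,b_m$ from $A_2$, uniformly
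and independently. To each $c\in A_3\setminus(Z\cup Y_0)$ attach the array
$v_c=(\Pf K_{a_kb_lc})$, indexed by those $(k,l)$ for which $a_k,b_l\in Z$.
These arrays span a space of dimension at most $8nm+1$. To see this, expand
the Pfaffian along the two rows $\xi,\xi'$ of $K$ which belong to $c$:
\begin{equation}
\Pf K_{abc}=\Pf K_c\,\Pf K_{ab}+B_{ab}(\xi,\xi').
\label{bilinear}
\end{equation}
The form $B_{ab}$ is bilinear and alternating, has coefficients independent
of $c$, and involves only the entries of $\xi,\xi'$ at $a$ and $b$. By
Eq.~(\ref{rankone}) for $K^0$, we can recombine the two rows with determinant
one so that the $K^0$-part of $\xi$ vanishes on $Z$. On $Z$, the row $\xi$
then belongs to the row space of $L$, of dimension at most $2n$. Only $4m$
entries of $\xi'$ are used. The second term of Eq.~(\ref{bilinear}) thus
contributes at most $8nm$ dimensions, and the first term contributes one.

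On the other hand, call the position $(i,j)$ a {\em peak} if $(a_i,b_j)$ is
bad and its witness $c$ satisfies
\[
\sum_{(k,l)\ne(i,j)}|\Pf K_{a_kb_lc}|\le2m^2/\eps .
\]
Given $(a_i,b_j)$, each term has expectation at most $1/\eps$, by (ii) and
(iii). A bad pair is thus a peak with probability at least $1/2$, and the
expected number of peaks is at least $\beta m^2/2$. The arrays $v_c$ of their
witnesses, restricted to the peak positions, form a strictly diagonally
dominant square matrix. They are therefore linearly independent. This gives
$\beta m^2/2\le8nm+1\le9nm$, which is Eq.~(\ref{beta}).

We finally add to the list the bad pairs of all selected clusters, for all
three choices of the set containing the witness. This adds at most
$3\cdot(24/\eps)\cdot18\eps^2\ell^2$ pairs. A triple with
$|\Pf K_{abc}|>8n^2/\eps^5$ and no pair of types (i)--(iii) has exactly two
sites in a selected cluster, and these two form a bad pair. Lemma 2 is proved.

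\medskip
We now return to a Pfaffian process with at most $n$ points. For a set
$\Omega$ of finite measure, let
\begin{equation}
R(a,b,c)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\Omega^k}d^ky\;
R_{3+k}(a,b,c,y_1,\ldots,y_k)
\label{janossy}
\end{equation}
be the density of finding points at $a,b,c$ and no further point in $\Omega$.
The sum is finite. For empty $\Omega$ we have $R=R_3$. Applying Lemma 2 to
randomly sampled sites (Appendix \ref{app:b}) gives the following inequality.

\claim{Proposition 1}{Let a bar denote the average over a product
$I_1\times I_2\times I_3$ of bounded intervals. Let $f\ge0$ be a function on
this product whose average over any one of the three variables is at most
one. Then, for all $\Lambda>0$,
\begin{equation}
\overline{f\,{\bf 1}\{R>\Lambda\overline R\}}\le C\,(n^2/\Lambda)^{1/5}.
\label{main}
\end{equation}}

\subsection{Straight trajectories}

From now on $a,b,c$ lie on the three copies of $[0,1]$ and $n=3N$.
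Equation (\ref{main}) limits the weight of nearly straight trajectories.

\claim{Proposition 2}{Let $0<h\le1$, $D\ge1$ and $\delta,p>0$. Let
$0\le f\le R$ be supported in the set
\begin{equation}
|a-b|\le Dh,\qquad|b-c|\le Dh,\qquad|a-2b+c|\le\delta h,
\label{slab}
\end{equation}
and assume that the integral of $f$ over any one variable is at most $pD/h$.
Let $\mu$ be the integral of $R$ over those cubes of the grid
$h\mathbb Z^3$ which meet the support of $f$. Then, for all $\Lambda>0$,
\begin{equation}
\int f\le C\,p\,D^3(N^2/\Lambda)^{1/5}+2\delta\Lambda\mu .
\label{straight}
\end{equation}}

There are at most $CD^2/h$ such cubes. In each of them Proposition 1 applies
to $h^2f/(pD)$. The part of the cube where $R>\Lambda\overline R$ thus
contributes at most $ChpD(N^2/\Lambda)^{1/5}$ to $\int f$. Elsewhere
$f\le\Lambda\overline R$, and the set (\ref{slab}) fills a fraction at most
$2\delta$ of the cube. Summation over the cubes gives Eq.~(\ref{straight}).

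\section{Lower bounds for models of the magnetoconductance}
\label{sec:3}

\subsection{Position and velocity of an eigenvalue}

Let $M=2N$, and let $T(S)$ be the largest transmission eigenvalue of
$S\in U(M)$. The set where $T$ is simple and lies in $(0,1)$ is open and has
full Haar measure. On this set $T$ is smooth. Its gradient does not vanish,
as one sees by varying $T$ in the polar decomposition of $S$.

To verify the hypothesis on pairs in Proposition 2, we use a standard
property of image measures \cite{dls}.

\claim{Lemma 3}{Consider a probability density on a manifold and a smooth map
$F$ into $\mathbb R^2$, defined on an open set of probability one, whose
differential has rank two almost everywhere. For each $q>0$ there are a
constant $D$ and a compact set $\cal K$ of probability at least $1-q$ with
the following property. Every map which is sufficiently $C^1$-close to $F$ on
a fixed compact neighborhood of $\cal K$ sends the probability restricted to
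$\cal K$ to a density bounded by $D$.}

Choose $\cal K$ so that on it the given density is bounded and the rank is
two. Cover $\cal K$ by finitely many small coordinate balls on which $F$,
completed by suitable coordinates, is a diffeomorphism with Jacobian bounded
away from zero. This remains true after a $C^1$-small perturbation, and the
change of variables formula gives the bound.

\subsection{Isotropic ensembles}

We call a family of random matrices $S_i\in U(M)$ {\em isotropic} if its
joint law is invariant under $S_i\to US_iV$ for all fixed $U,V\in U(M)$. This
is the symmetry of the Brownian motion ensemble in the unitary regime.

\claim{Theorem 1}{For each $N$ there is a constant $\eta_N\in(0,1]$ such that
the conductances of every isotropic triple $(S_1,S_2,S_3)$ whose transmission
eigenvalues form a Pfaffian process satisfy
\begin{equation}
\big\langle(g_1-2g_2+g_3)^2\big\rangle\ge\eta_N\,
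\big\langle(g_1-g_2)^2+(g_2-g_3)^2\big\rangle .
\label{rough}
\end{equation}}

We first translate Eq.~(\ref{rough}) into geometry. With
$\Sigma=\operatorname{diag}(1_N,-1_N)$ one has
\begin{equation}
g=\frac N2-\frac14\tr(\Sigma S\Sigma S^\dagger).
\label{landauer}
\end{equation}
Let $O_i$ be the map $X\mapsto S_iXS_i^\dagger$ on traceless hermitian
matrices, divided by $\sqrt{M^2-1}$. It is a unit vector for the
Hilbert-Schmidt product. By isotropy we may replace $S_i$ by $US_iV$, with
independent Haar matrices $U,V$. The matrices $U^\dagger\Sigma U$ and
$V\Sigma V^\dagger$ have mean zero, and their covariance is $M/(M^2-1)$ times
the identity. Hence
\[
\langle\delta g_i\,\delta g_j\rangle
=\frac{M^2}{16(M^2-1)}\,\langle O_i\cdot O_j\rangle .
\]
Define
\[
r^2=|O_1-O_2|^2+|O_2-O_3|^2,\qquad\Delta=|O_1-2O_2+O_3| .
\]
We have to show that $\langle\Delta^2\rangle\ge\eta_N\langle r^2\rangle$.

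For unit vectors, $r^2=-2\,O_2\cdot(O_1-2O_2+O_3)\le2\Delta$. Fix a small
$\delta\le1/10$ and call the triple {\em straight} if $\Delta<\delta r$. A
straight triple has $0<r<2\delta$, and its three distances $|O_i-O_j|$ lie
between $r/2$ and $2r$. For $s=2^{-k}$, let $p_s$ be the probability that the
triple is straight and $s<r\le2s$. We shall prove that, for all $\delta$
below a threshold depending only on $N$,
\begin{equation}
p_s\le C_N\,\delta\,\Prob(r\ge c_Ns).
\label{scale}
\end{equation}
Multiplying by $4s^2$ and summing over $s$, we find that the straight triples
contribute at most $C_N\delta\langle r^2\rangle$ to $\langle r^2\rangle$. We
choose $\delta$ so that this is at most one half of $\langle r^2\rangle$. The
other triples then give
$\langle\Delta^2\rangle\ge\frac12\delta^2\langle r^2\rangle$, as required.

To prove Eq.~(\ref{scale}), fix a straight triple with $s<r\le2s$, and let
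$a,b,c$ be the three values $T(US_iV)$. We construct an event for $(U,V)$ on
which Proposition 2 can be used.

Choose a compact set ${\cal C}\subset U(M)$, of Haar measure $5q>0$, on which
exactly one transmission eigenvalue exceeds $1/2$ and none equals $1/2$. Let
$US_2V\in\cal C$. If $\delta$ is small, the other two matrices have the same
property, and $a,b,c$ stay at a distance at least $c_N$ above $1/2$. The
transmission eigenvalues are the eigenvalues of a hermitian matrix which is
an affine function of $O$. Thus $T$ is a Lipschitz function of $O$
everywhere, and it is smooth near $\cal C$. Taylor's formula gives
\begin{equation}
|a-b|,\ |b-c|\le C_Ns,\qquad
|a-2b+c|\le C_N(\Delta+r^2)\le C_N\delta s .
\label{taylor}
\end{equation}

Next consider a pair $i<j$. Up to a phase, $S_i^\dagger S_j=e^{isX}$, where
$X$ is traceless and hermitian with $c_N\le\|X\|\le C_N$. The matrix
$S=US_iV$ is Haar distributed and independent of $V$. As $s\to0$,
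\[
\Big(T(S),\ \frac{T(Se^{isV^\dagger XV})-T(S)}{s}\Big)\longrightarrow
\Big(T(S),\ \tr\big[Y(S)V^\dagger XV\big]\Big),
\]
with first derivatives in $(S,V)$, locally uniformly in $(S,V,X)$ where $T$
is simple. The gradient $Y(S)$ is traceless and almost surely nonzero. As a
function of $V$, the second component is real analytic, with mean zero and
variance $\tr X^2\tr Y^2/(M^2-1)>0$. Its $V$-gradient is therefore nonzero
almost everywhere, and the limit map has rank two almost everywhere. We apply
Lemma 3 and cover the compact range of $X$ by finitely many neighborhoods.
Since $s<2\delta$ is small, we find that outside an event of probability $q$
the two eigenvalues have a joint density at most $D_0/s$, where $D_0\ge1$
depends only on $N$.

We discard these exceptional events for the three pairs. We also put
$h=qs/(6D_0)$ and discard the event $|a-c|<3h$, which costs at most $q$ by
the density bound. An event of probability at least $q$ remains.

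Now integrate over all straight triples with $s<r\le2s$. The law of $(a,b,c)$
on the retained event has a density $f$ of mass at least $qp_s$, whose
integral over any one variable is at most $p_sD_0/s$. Let $\Omega$ consist of
the three copies of $(1/2,1]$. For $a,b,c>1/2$, the function $R$ of
Eq.~(\ref{janossy}) is the density of the three largest eigenvalues on the
event that no other eigenvalue exceeds $1/2$. Hence $f\le R$. On the cubes of
side $h$ which meet the support of $f$, we have $a,b,c>1/2$ and $|a-c|\ge h$.
Since $T$ is Lipschitz,
\[
\mu\le\Prob(|a-c|\ge h)\le\Prob(r\ge c_Ns).
\]
Proposition 2 and Eq.~(\ref{taylor}) now yield
\[
qp_s\le C_N\Lambda^{-1/5}p_s+C_N\delta\Lambda\Prob(r\ge c_Ns).
\]
We choose $\Lambda$, depending only on $N$, so that the first term is at most
$qp_s/2$. This proves Eq.~(\ref{scale}) and Theorem 1.

\medskip
Consider now an isotropic ensemble $S(\Phi)$ which is Pfaffian at any three
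distinct fluxes, and let
$\chi(\Phi,\Phi')=\langle\delta g(\Phi)\,\delta g(\Phi')\rangle/
\langle\delta g^2\rangle$. Suppose first that $\chi$ is a continuous function
of $u=\Phi-\Phi'$. Equation (\ref{rough}) becomes
\[
1-\chi(2u)\le(4-2\eta_N)\,[1-\chi(u)] .
\]
We have $\chi(u)<1$ for $u\ne0$, because the eigenvalues at two fluxes have a
joint density. Iteration therefore gives, with a positive constant,
\begin{equation}
1-\chi(u)\ge\text{const}\cdot|u|^{2-\kappa_N}\qquad(|u|\le1),
\label{cusp}
\end{equation}
where $\kappa_N=2-\log_2(4-2\eta_N)>0$. {\em The autocorrelation cannot have
a finite curvature at the origin.}

Without any assumption of stationarity or continuity we obtain
\begin{equation}
\sup_{\Phi,\Phi'}\left|\chi(\Phi,\Phi')-\frac1{[1+(\Phi-\Phi')^2]^2}\right|
\ge\frac{\eta_N^2}{70}.
\label{error}
\end{equation}
Indeed, call the left side $\eps$ and apply Eq.~(\ref{rough}) at the fluxes
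$-u,0,u$. The inequalities $2u^2-3u^4\le1-(1+u^2)^{-2}\le2u^2$ give
$10\eps\ge8\eta_Nu^2-108u^4$. It remains to take $u^2=\eta_N/27$.

\subsection{The Pandey-Mehta Hamiltonian}

In the Hamiltonian approach the scattering matrix is
\begin{equation}
S(\alpha)=1-2\pi i\,W^T\big(E-H-i\alpha A+i\pi WW^T\big)^{-1}W .
\label{sham}
\end{equation}
Here $\alpha$ is proportional to the flux, $E$ is real, and $W$ is a fixed
real ${\cal N}\times M$ matrix of rank $M$. The ${\cal N}\times{\cal N}$
matrices $H$ and $A$ are real symmetric and real antisymmetric, respectively.
In Ref.~\cite{pm} they are Gaussian. We need only that they have a joint
density.

\claim{Theorem 2}{Fix $N\ge1$, ${\cal N}\ge2N+2$ and $\alpha\ne0$. Let $P_h$
be the joint law of the largest transmission eigenvalues of $S(\alpha-h)$,
$S(\alpha)$ and $S(\alpha+h)$. Let $Q$ range over the joint laws of the three
largest points in all Pfaffian ensembles with $N$ points on each of three
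copies of $[0,1]$. Then
\begin{equation}
\lim_{h\to0}\ \inf_Q\ \sup_B|P_h(B)-Q(B)|=1,
\label{tv}
\end{equation}
where $B$ runs over the Borel sets. The same holds a fortiori for the laws of
all $3N$ eigenvalues.}

Let $a,b,c$ be the three eigenvalues and fix $q>0$. On a compact set of
$(H,A)$ of probability at least $1-q$, the function $T$ is smooth near
$\alpha$. There Eq.~(\ref{slab}) holds for small $h$, with some $D$ and with
$\delta=Dh$. The three maps
\[
\Big(b,\frac{b-a}h\Big),\qquad\Big(b,\frac{c-b}h\Big),\qquad
\Big(a,\frac{c-a}{2h}\Big)
\]
converge locally in $C^1$ to $(T,\partial_\alpha T)$. Appendix \ref{app:c}
shows that this map has rank two almost everywhere. By Lemma 3, after an
increase of $D$, the law $P_h$ contains a part of mass at least $1-4q$ which
is supported in the set (\ref{slab}) and has pair densities at most $D/h$.

Every $Q$ has a density bounded by its function $R_3$, whose integral is
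$N^3$. We apply Proposition 2 to the minimum of $Q$ and this part of $P_h$,
with empty $\Omega$ and $p=1$. The total mass of $\min(P_h,Q)$ is then at most
\[
4q+CD^3(N^2/\Lambda)^{1/5}+2Dh\Lambda N^3 ,
\]
whatever $Q$ is. Take $\Lambda=h^{-5/6}$, let $h\to0$, and then let $q\to0$.
This proves Eq.~(\ref{tv}).

\section{A Brownian motion ensemble with memory}
\label{sec:4}

We now separate the Brownian time from the flux. One Brownian motion is run
for each flux, and their noises are smoothly correlated. This is the
heat kernel construction on path groups \cite{malliavin,driver}. We choose
the correlation according to the logarithmic time of Refs.~\cite{fp,frahm},
\[
\psi(u)=\ln(1+u^2)=2\int_0^\infty dk\,(1-\cos ku)\,\frac{e^{-k}}k .
\]
The integral shows that there are centered hermitian Brownian motions
$X_s(\Phi)$, jointly Gaussian, with
\[
\big\langle dX(\Phi)\,B\,dX(\Phi')\big\rangle
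=\frac{\psi(\Phi)+\psi(\Phi')-\psi(\Phi-\Phi')}{2}\,\frac{\tr B}M\,ds
\]
for every matrix $B$. Let $U(\Phi)$ be the solution at $s=1$ of the It\^o
equation
\begin{equation}
dU=\big[-i\,dX(\Phi)-\tfrac12\psi(\Phi)\,ds\big]\,U,\qquad U|_{s=0}=1 .
\label{sde}
\end{equation}
It is unitary. Since the covariance of the noise is smooth, it has a version
which is a smooth function of $\Phi$ \cite[Sec.~4.6]{kunita}. Let
$\widetilde U(\Phi)$ be defined in the same way with $2\psi$ in place of
$\psi$. With an independent Haar matrix $V$, we set
\begin{equation}
\widetilde S(\Phi)=V\widetilde U(\Phi),\qquad
S(\Phi)=U(-\Phi)^T\,V^TV\,U(\Phi).
\label{memory}
\end{equation}

In Ref.~\cite{fp} the increments satisfy
$\langle dX\,B\,dX\rangle=(\tr B/M)\,dt/t_c$, with $t_c=1/(8N)$. We use three
results of that paper. After a time $t$ from the COE, the transmission
eigenvalues are Pfaffian and
$\langle g\rangle=N/2-Ne^{-t/t_c}/(4N+2)$. In the stationary state the
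normalized autocorrelation at time difference $\tau$ is $e^{-\tau/t_c}$. The
corresponding two-time density of the eigenvalues is a determinant of
one-particle propagators between two Vandermonde determinants, so that it
defines a determinantal process by Ref.~\cite{em}.

\claim{Theorem 3}{{\rm(a)} For every $N$, the ensemble $\widetilde S(\Phi)$
is smooth and isotropic. At any two distinct fluxes it has the law of the
stationary Brownian motion at time difference $2t_c\psi(\Phi-\Phi')$. It is
thus determinantal at any two fluxes, and
$\chi(\Phi,\Phi')=[1+(\Phi-\Phi')^2]^{-2}$ exactly.

{\rm(b)} For every $N$, the ensemble $S(\Phi)$ is smooth and satisfies
$S(-\Phi)=S(\Phi)^T$. At each flux it has the law of the crossover ensemble
of Ref.~\cite{fp} at time $t_c\ln(1+4\Phi^2)$, so that Eq.~(\ref{wl}) is
exact. For fixed $\Phi,\Phi'$ and $N\to\infty$, its conductance covariance
tends to the right side of Eq.~(\ref{cov}).}

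The proof rests on the relative motion $\Gamma=U(\Phi)^\dagger U(\Phi')$.
It\^o's formula gives
\begin{equation}
d\Gamma=\big[-i\,d\widehat X-\tfrac12\psi(\Phi-\Phi')\,ds\big]\Gamma,\qquad
d\widehat X=U(\Phi)^\dagger\big[dX(\Phi')-dX(\Phi)\big]U(\Phi).
\label{relative}
\end{equation}
By L\'evy's characterization, $\widehat X$ is a hermitian Brownian motion of
rate $\psi(\Phi-\Phi')$. At $s=1$, the matrix $\Gamma$ therefore has the law
of the unitary Brownian motion at time $t_c\psi(\Phi-\Phi')$.

For (a), the matrix $\widetilde S(\Phi)$ is Haar distributed and independent
of $\widetilde U$, and
$\widetilde S(\Phi')=\widetilde S(\Phi)\,
\widetilde U(\Phi)^\dagger\widetilde U(\Phi')$. This gives the two-flux law.
Isotropy holds because $V$ is Haar distributed and the law of the process
$\widetilde U$ is invariant under conjugation.

For (b), the relation $S(-\Phi)=S(\Phi)^T$ is immediate. Put $V'=VU(-\Phi)$,
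which is Haar distributed and independent of $U$. Then
\[
S(\Phi)=(V'^TV')\;U(-\Phi)^\dagger U(\Phi)
\]
is a COE matrix times an independent Brownian motion at time
$t_c\psi(2\Phi)$. The covariance is computed in Appendix \ref{app:d}.

\section{Scope and limits of the results}
\label{sec:5}

Theorems 1 and 3(a) determine how much of the exact solution can be kept in
an isotropic model with a squared Lorentzian autocorrelation. For every $N$,
the eigenvalue correlations can be Pfaffian at all pairs of fluxes, and they
cannot be Pfaffian at all triples. The squared Lorentzian is itself a
large-$N$ formula, but the obstruction does not depend on it: by
Eq.~(\ref{cusp}), any finite curvature is excluded. Theorem 2 needs neither
isotropy nor ideal leads, and it holds inside the crossover.

The constants of Section \ref{sec:2} are polynomial in $N$. Lemma 3, however,
uses compactness, and we have no explicit value of $\eta_N$. We have thus not
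excluded a sequence of isotropic Pfaffian ensembles whose error in
Eq.~(\ref{error}) tends to zero as $N\to\infty$. The stationary Brownian
motion satisfies Eq.~(\ref{rough}) with the constant one, and it would be
interesting to know whether some constant independent of $N$ works in
general. Likewise, Theorem 2 is proved at fixed $\cal N$, and we do not claim
uniformity as ${\cal N}\to\infty$.

Finally, the ensembles (\ref{memory}) are not claimed to have the law of the
Hamiltonian model (\ref{sham}). In the crossover we have obtained the
Pfaffian structure at each single flux, and we do not know whether it can be
kept at two.

\appendix

\section{Selection of the clusters}
\label{app:a}

The tree has at most $3\ell$ sites, and $\eps\ell\ge1$. Put
$s=\lceil\eps\ell\rceil$. Going from the single sites towards the root, mark
a cluster whenever it contains at least $s$ sites which lie in no smaller
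marked cluster. It then contains fewer than $2s\le4\eps\ell$ such sites. Mark
the root as well. This gives at most $3\ell/s+1\le4/\eps$ marks. Next, for
any two marked clusters, mark the smallest cluster containing both. The new
marks are branch points of the subtree spanned by the old ones. Hence the
number of marks at most doubles, and the family is now closed under this
operation.

Two sites belong to the same cell if they have the same smallest marked
cluster. Each cell has at most $4\eps\ell$ sites. We select the marked
clusters and the two halves of each, at most $24/\eps$ clusters in all.

Take three sites in distinct cells. The clusters containing at least two of
them are nested. Let $Z$ be the smallest marked one. If $Z$ contains exactly
two, we are done. Otherwise it contains all three, and two of them lie in
smaller marked clusters $Z',Z''$. The smallest cluster containing $Z'$ and
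$Z''$ is marked, so it equals $Z$. These two sites therefore lie in different
halves of $Z$, and the half containing the third site contains exactly two.

\section{Proof of Proposition 1}
\label{app:b}

We may assume $\overline R>0$. Since $\overline f\le1$, we may also assume
$\Lambda=17n^2/\eps^5$ with $\eps\le1$. Draw $\ell$ independent uniform
points from each of $I_1,I_2,I_3$ and $\Omega$, and call the samples
$A_1,A_2,A_3$ and $A_0$. If $\Omega$ has measure zero, take $A_0$ empty.
Almost surely Eq.~(\ref{pfdef}) holds for all subsets of the sample. With
$w=-|\Omega|/\ell$, define
\[
F(Y)=\sum_{Y'\subset A_0}w^{|Y'|}\Pf K_{Y\cup Y'},\qquad
Y\subset A_1\cup A_2\cup A_3 .
\]
Then $F(Y)=0$ for $|Y|>n$. The correlation functions are integrable, so the
law of large numbers for $U$-statistics gives
$\langle|F(abc)-R(a,b,c)|\rangle\to0$ as $\ell\to\infty$. With probability
tending to one, the average of $|F(abc)|$ over the sampled triples is
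therefore less than $2\overline R$.

By Eq.~(\ref{expand}), $F(Y)$ is a constant times the Pfaffian of
$K_{Y\cup A_0}$ with $w^{-1}J$ added at the sites of $A_0$. If
$F(\emptyset)\ne0$, the Schur complement at $A_0$ gives
$F(Y)=F(\emptyset)\Pf K'_Y$ for a kernel $K'$. After rescaling $K'$, Lemma 2
provides at most $C\eps\ell^2$ pairs which cover all triples with
$|F|>16n^2\eps^{-5}\overline R$. The same holds if $F(\emptyset)=0$. Indeed,
$F(\emptyset)$ is a polynomial in $w$ with constant term one, and a small
change of $w$ preserves the strict inequalities.

A sampled triple with $R>\Lambda\overline R$ thus either has
$|F-R|>\overline R$ or contains a listed pair. In the sum $\ell^{-3}\sum f$,
triples of the first kind contribute $o(1)$ in probability, since $f$ is
integrable. For a pair $e$, let $\widehat f(e)$ be the average of $f$ over
the sampled third site. Triples of the second kind contribute at most
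\[
C\eps+\ell^{-2}\sum_{\text{all pairs }e}\max\big(\widehat f(e)-1,0\big).
\]
The expectation of the last term tends to zero, by the law of large numbers
and the hypothesis on $f$. Finally,
$\ell^{-3}\sum f\,{\bf 1}\{R>\Lambda\overline R\}$ converges in probability
to the left side of Eq.~(\ref{main}). This side is therefore at most $C\eps$.

\section{Functional independence of $T$ and $\partial_\alpha T$}
\label{app:c}

Since $\alpha\ne0$, the hermitian matrix ${\cal H}=H+i\alpha A$ can replace
$(H,A)$ as the variable. The operator ${\cal E}=\alpha\partial_\alpha$ acts
by ${\cal EH}=i\operatorname{Im}{\cal H}$, where the imaginary part is taken
entry by entry. In a suitable real orthonormal basis,
\[
W=\begin{pmatrix}w\\0\end{pmatrix},\qquad
{\cal H}=\begin{pmatrix}{\cal H}_1&B\\B^\dagger&{\cal H}_2\end{pmatrix},
\]
with an invertible $M\times M$ matrix $w$. Put $G=(E-{\cal H}_2)^{-1}$ and
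$Z={\cal H}_1+BGB^\dagger$. Outside a null set, $(Z,B,{\cal H}_2)$ are
coordinates, and
\[
S=(X-i\pi)(X+i\pi)^{-1},\qquad X=w^{-1}(E-Z)(w^T)^{-1}.
\]
The map $Z\mapsto S$ is a diffeomorphism onto an open subset of $U(M)$. Hence
$T$ depends only on $Z$, and its gradient $y$ is a nonzero hermitian matrix
for almost every $Z$.

Fix such a $Z$. Then ${\cal E}T=\tr(y\,{\cal E}Z)$ is a rational function of
the real coordinates of $(B,{\cal H}_2)$. It suffices to show that it is not
constant, since its gradient in these variables is then nonzero almost
everywhere. For real $B$,
\[
{\cal E}Z=i\operatorname{Im}Z+B\,({\cal E}G-i\operatorname{Im}G)\,B^T .
\]
As ${\cal N}-M\ge2$, we can take $E-{\cal H}_2=(1-s\sigma_y)\oplus1$, with
the Pauli matrix $\sigma_y$ and $0<s<1$. On this family
${\cal E}G=s\,\partial_sG$. If $B_0$ denotes the first two columns of $B$,
we find
\[
{\cal E}T=\tr(y\,i\operatorname{Im}Z)
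+\frac{2s^2}{(1-s^2)^2}\tr\big[y\,B_0(1+s\sigma_y)B_0^T\big].
\]
The last term vanishes at $B_0=0$. If it were constant, we would have
$\tr(yB_0B_0^T)=\tr(yB_0\sigma_yB_0^T)=0$ for all real $B_0$. The first
identity gives $\operatorname{Re}y=0$ and the second gives
$\operatorname{Im}y=0$, a contradiction.

\section{Conductance covariance of the ensemble with memory}
\label{app:d}

Let $(\Phi_1,\ldots,\Phi_4)=(-\Phi,\Phi,-\Phi',\Phi')$ and
$\gamma_i=U(\Phi_i)\Sigma U(\Phi_i)^\dagger$. With the COE matrix $S_0=V^TV$,
Eq.~(\ref{landauer}) gives $g(\Phi)=N/2-F/4$ and $g(\Phi')=N/2-F'/4$, where
\[
F=\tr(\gamma_1^TS_0\gamma_2S_0^\dagger),\qquad
F'=\tr(\gamma_3^TS_0\gamma_4S_0^\dagger).
\]
We first average over $S_0$. A COE moment is a sum over the permutations
which match the indices of the factors $S_0$ with those of their complex
conjugates \cite{bb}. For one factor of each kind, both permutations have
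weight $1/(M+1)$. For two factors of each kind, the weight is
$(M+2)/[M(M+1)(M+3)]$ if the permutation preserves the partition
$\{12|34\}$, and $-1/[M(M+1)(M+3)]$ otherwise.

Each cycle of the permutation produces a trace of matrices $\gamma_i$. These
are traceless and unitary. Permutations with a fixed point therefore give
zero, and each 4-cycle contributes $O(1/M)$. With
$q_{ij}=\tr(\gamma_i\gamma_j)/M$, we are left with
\begin{equation}
\langle F\rangle_{S_0}=\frac{M}{M+1}\,q_{12},\qquad
\langle FF'\rangle_{S_0}=q_{12}q_{34}+q_{13}q_{24}+q_{14}q_{23}+O(1/M).
\label{coe}
\end{equation}

Now $q_{ij}=\tr(\Sigma\Gamma\Sigma\Gamma^\dagger)/M$, where $\Gamma$ is the
relative motion (\ref{relative}) for $\Phi_i$ and $\Phi_j$. Write
$\psi_{ij}=\psi(\Phi_i-\Phi_j)$. It\^o's formula gives
\[
dq_{ij}=-\psi_{ij}\,q_{ij}\,ds
-\frac iM\tr\big(d\widehat X\,[\Gamma\Sigma\Gamma^\dagger,\Sigma]\big).
\]
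The martingale has quadratic variation at most $4\psi_{ij}M^{-2}ds$. At $s=1$
the bounded variable $q_{ij}$ thus tends to $e^{-\psi_{ij}}$ in mean square
as $M\to\infty$. By Eq.~(\ref{coe}), the covariance of $F$ and $F'$ tends to
$e^{-2\psi(\Phi-\Phi')}+e^{-2\psi(\Phi+\Phi')}$. Division by 16 gives
Eq.~(\ref{cov}).

\end{document}
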